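# How Much Can Skipping Hurt? Sharp Guarantees for Ensemble CAPTCHA Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble CAPTCHA solver answers when enough of its base models agree and otherwise requests a new image. Its existing guarantees assume that errors are spread uniformly over all strings. Without this assumption, a finite ensemble can agree more often on harder images, so skipping may discard the very inputs that the solver handles best. In this paper, we determine how large the resulting loss can be. We first prove a stochastic dominance theorem for every ensemble size, threshold and mixture of vote distributions. It implies that a calibrated or underconfident solver is never less successful than a single base model. Skipping can nevertheless erase the advantage of voting. If a calibrated ensemble has accuracy $a$ without skipping, its success rate with skipping is at least $(a/26)^{6/5}$, and the exponent $6/5$ is optimal. Finally, we show that the only continuous uncertainty scores with the single-model guarantee are monotone functions of the largest vote frequency.

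## 1. Introduction

Most CAPTCHA systems penalize wrong answers but let a user ask for a different image. An automatic solver can exploit this by answering selectively, so a security assessment has to account for skipping. Hoang et al. (2023) introduced two solvers of this kind. EnSolver returns the most frequent prediction of $M$ base models if it has at least $k$ votes, and skips otherwise. LEnSolver does the same, but must answer after $T$ skips.

The premise of these solvers is that agreement selects easier inputs. For a finite ensemble, this can be false. Take $M=10$ and $k=5$, and suppose the vote probabilities are perfectly calibrated. An image with vote probabilities $(0.5,0.5)$ is never skipped, by the pigeonhole principle. An easier image with probabilities $(0.8,0.1,0.1)$ is sometimes skipped. The effect becomes much stronger over a large output domain, where many unlikely strings each have a chance of collecting $k$ votes.

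In this paper, we ask: **how much can skipping hurt, even when the ensemble is calibrated?** There are two natural baselines, a single base model and the same ensemble without skipping. We answer the question for both.

**Contributions.**

1. We prove that the vote probability of an accepted answer stochastically dominates that of a single model's answer. This requires no assumption about correctness (Section 4.2).
2. We deduce that LEnSolver is at least as successful as a single model for all $M$, $k$ and $T$, under a condition that includes calibration and underconfidence (Section 4.3).
3. For calibrated ensembles and each $k\ge2$, we find the exact worst-case exponent of the loss against never skipping. It is $k(k-1)/((k-1)^2+1)$, with maximum $6/5$ at $k=3$ and $k=4$ (Section 4.4).
4. We characterize the continuous uncertainty scores that have the single-model guarantee. Entropy and margin violate it by unbounded factors (Section 4.5).

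## 2. Related Work

**Ensemble Solvers and Rejection.** The bounds of Hoang et al. (2023) assume uniform errors on in-distribution inputs and uniform predictions on all other inputs. Chow (1970) showed that thresholding the largest posterior probability is optimal when the posterior is known. Here the solver sees only $M$ votes, which is the source of the loss. Black et al. (2022) used a test on vote counts to control disagreement with the modal prediction, and Wang et al. (2026) certified abstention thresholds using calibration data. Our guarantees concern correctness and hold at every threshold. Gunn et al. (2016) showed that high agreement can mislead when there is a hidden systematic failure. The loss we study occurs under perfect calibration.

**Voting Versus a Single Model.** List and Goodin (2001) extended the jury theorem to plurality voting. Theisen et al. (2023) proved that majority voting is no worse than a random member under a competence condition. Han et al. (2026) characterized the procedures that dominate a single query on binary questions. In these results every input is answered. Skipping also reweights the inputs, so we must compare different vote distributions with each other.

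**Multinomial Races.** Our proofs use the rule that selects the first string to receive $k$ votes. It goes back to Cacoullos and Sobel (1966), and Alon et al. (2026) recently analyzed it for a fixed answer distribution. D'Archivio et al. (2026) bounded plurality voting through first-repetition rules. Our Lemma 4 is a version of the standard optimality of plurality that they also use. The Schur-convexity of multinomial collision probabilities, which is part of Lemma 2, is classical (Rinott, 1973). The new ingredient is Lemma 3, which separates strings of large and small probability by a single constant valid for all distributions. To our knowledge, Theorems 1–4 are new.

## 3. Ensemble Solvers with Skipping

Let $\mathcal S$ be a finite set of strings. On an input $x$ with correct string $s_x\in\mathcal S$, the base models cast votes $m_1(x),\dots,m_M(x)$. Let $n_s$ be the number of votes for $s$. Let $\hat s$ maximize $n_s$, with ties broken uniformly at random.

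**EnSolver.** For an uncertainty threshold $\tau\in(0,1]$, put $k=\lfloor M(1-\tau)\rfloor+1$. The solver returns $\hat s$ on the event
$$\mathcal A=\{\max_s n_s\ge k\}$$
and skips otherwise.

**LEnSolver.** This solver runs EnSolver on successive inputs until it answers. If the first $T$ inputs are all skipped, it returns $\hat s$ on the next one.

## 4. Theoretical Guarantees for Skipping

### 4.1 Mathematical Settings

The input $x$ is random. We make two assumptions.

- **(B1)** Given $x$, the votes are independent draws from a distribution $p=p_x$ on $\mathcal S$.
- **(B2)** The rounds of LEnSolver are independent and identically distributed.

The vote distribution $p_x$ may depend on $x$ arbitrarily. In particular, the models may favor the same wrong strings on the same images. Assumption (B1) describes models trained by one procedure with independent seeds. Assumption (B2) is also used by Hoang et al. (2023).

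We call $p_s$ the **share** of the string $s$. Let $U$ be the share of $m_1(x)$, and let $V$ be the share of $\hat s$.

**Definition 1.** The *single-model accuracy*, *no-skip accuracy*, *answer rate* and *precision* are, respectively,
$$\beta=\Pr(m_1(x)=s_x),\qquad a=\Pr(\hat s=s_x),\qquad w=\Pr(\mathcal A),\qquad \lambda=\Pr(\hat s=s_x\mid\mathcal A).$$

Note that $w>0$. By (B2), the success rate of LEnSolver is
$$R=\bigl(1-(1-w)^T\bigr)\lambda+(1-w)^T a. \tag{1}$$

### 4.2 Theoretical Guarantee for EnSolver

Our first result depends on the following quantity. For $q\in(0,1]$, let $c(q)$ be the distribution with $\lfloor1/q\rfloor$ strings of share $q$ and one further string carrying the remaining mass.

**Definition 2.** Draw $M$ votes in sequence from $c(q)$, and fix a string of share $q$. Let $q\,\varphi(q)$ be the probability that this string reaches $k$ votes and is the first to do so. The **separating rate** is
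$$\mu(\ell)=\inf_{\ell\le q\le1}\varphi(q)\quad(0<\ell\le1),\qquad \mu(0)=0.$$

This function depends only on $M$ and $k$. It interpolates the birthday probabilities $B(n)$, where $B(n)$ is the probability that some string occurs at least $k$ times in $M$ uniform draws from $n$ strings. The next lemma is proved in Appendix A.1.

**Lemma 1.** *We have $\mu(1/n)=B(n)$ for every integer $n\ge1$, and $\mu(\ell)\le\min\{1,\binom Mk\ell^{k-1}\}$ for $\ell\in(0,1]$.*

The following theorem, proved in Appendix A.2, explains the name.

**Theorem 1.** *Let $J=[\ell,1]$ or $J=(\ell,1]$, where $0\le\ell\le1$. For every vote distribution $p$,*
$$\Pr(\mathcal A,\,V\in J\mid p)\ge\mu(\ell)\Pr(U\in J\mid p),\qquad \Pr(\mathcal A,\,V\notin J\mid p)\le\mu(\ell)\Pr(U\notin J\mid p). \tag{2}$$
*Consequently, for every input distribution,*
$$\Pr(V\in J\mid\mathcal A)\ge\Pr(U\in J). \tag{3}$$

For example, if no string has share above $1/n$, then (2) says that the solver answers with probability at most $B(n)$. For $n=|\mathcal S|$, this is at most the out-of-distribution error bound $\binom M{\lfloor M/2\rfloor}|\mathcal S|^{1-k}$ of Hoang et al. (2023).

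### 4.3 Theoretical Guarantee for LEnSolver

A guarantee on correctness needs some link between shares and the truth, since an ensemble could be unanimous only when it is wrong. Let $\theta_p(u)$ be the probability that $m_1(x)=s_x$, given that $U=u$ and given the unordered list of shares of $p$. Strings of equal share are treated symmetrically by the solver. Hence
$$\beta=\mathbb E\,\theta_p(U),\qquad a=\mathbb E\,\theta_p(V),\qquad \lambda=\mathbb E[\theta_p(V)\mid\mathcal A]. \tag{4}$$

**Definition 3.** The ensemble is **monotone** if
$$\theta_p(u)=\kappa(u)\,h_p(u),$$
where $\kappa:[0,1]\to[0,1]$ is nondecreasing and does not depend on $p$, and each $h_p\ge0$ is nondecreasing with $\sum_s p_sh_p(p_s)=1$. It is **underconfident** if this holds with $\kappa(u)=u$. It is **calibrated** if $\theta_p(u)=u$.

Thus $\kappa$ is an arbitrary increasing calibration curve, and $h_p$ is a sharpening that may vary with $p$. Underconfidence includes the following cases:

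- The ensemble is calibrated.
- The correct string has conditional law proportional to $p_s^{\eta}$, for some $\eta=\eta(p)\ge1$.
- The correct string always has maximal share. This covers the model of Hoang et al. (2023) with equal base accuracies.

**Theorem 2.** *If the ensemble is monotone, then for all $1\le k\le M$ and $T\ge0$,*
$$\lambda\ge\beta\qquad\text{and}\qquad R\ge\beta.$$

The proof is given in Appendix A.3. Equality holds for a calibrated ensemble whose votes are always uniform on $n$ strings.

In the calibrated case, $\beta=\mathbb E\sum_sp_s^2$ is the probability that two models agree (Jiang et al., 2022), so the bound can be estimated without labels. By de Finetti's theorem, this case also gives an inequality for every infinite exchangeable sequence $X_1,X_2,\dots$ in $\mathcal S$. With $\hat s$ and $\mathcal A$ computed from the first $M$ terms,
$$\Pr(X_{M+1}=\hat s\mid\mathcal A)\ge\Pr(X_2=X_1).$$
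Finite exchangeability is not enough. For a random ordering of $(s,s,s')$ and $M=k=2$, the two sides are $0$ and $1/3$.

Monotonicity may be doubtful on out-of-distribution inputs. On these inputs it suffices that the votes are dispersed, as the next result shows. Its proof is also in Appendix A.3.

**Corollary 1.** *Suppose a proportion $\alpha$ of the inputs is in-distribution, and that on these inputs the ensemble is monotone with single-model accuracy $\beta_{\rm in}$. Suppose that on all other inputs no share exceeds $1/n$. Then*
$$R\ge\beta_{\rm in}\left[\Bigl(1-\frac{(1-\alpha)B(n)}{w}\Bigr)\bigl(1-(1-w)^T\bigr)+\alpha(1-w)^T\right].$$

### 4.4 The Worst-Case Cost of Skipping

We now compare LEnSolver with the same ensemble answering immediately. For $k\ge2$, let
$$\rho_k=\frac{k(k-1)}{(k-1)^2+1}.$$
The first values are $\rho_2=1$, $\rho_3=\rho_4=6/5$ and $\rho_5=20/17$. We always have $\rho_k\le6/5$, since this is equivalent to $(k-3)(k-4)\ge0$.

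**Theorem 3.**

*(a) For every calibrated ensemble, all $2\le k\le M$ and all $T\ge0$,*
$$R\ge(a/26)^{\rho_k}\ge(a/26)^{6/5}.$$

*(b) For every $k\ge3$, there are a constant $C_k$ and a sequence of calibrated ensembles, with $T=O_k(\log M)$, along which $a\to0$ and*
$$R\le C_k\,a^{\rho_k},\qquad R\le C_k\,\beta.$$

The proof is given in Appendix A.4. In part (b), voting improves on a single model by an unbounded factor, and skipping reduces that improvement to a constant factor.

For example, take $k=3$ and $M=n^4$. Half of the images have votes uniform on $n^6$ strings. The other half have $n^2$ plausible strings of share $n^{-5}$, with the remaining mass spread very thinly. On the second kind, two matching votes often identify a plausible string, so $a$ is of order $n^{-5}$. Three matching votes, however, come almost exclusively from the first kind. Waiting for them gives a success rate of order $n^{-6}$.

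### 4.5 The Choice of Uncertainty Score

Let $\hat p=(n_s/M)_s$. EnSolver uses the uncertainty score $1-\max_s\hat p_s$. For any other score $\sigma$, we can form the limited-skip solver that returns $\hat s$ when $\sigma(\hat p)<\tau$. The next theorem, proved in Appendix A.5, shows that Theorem 2 singles out the original choice.

**Theorem 4.** *Let $|\mathcal S|\ge2$, and let $\sigma$ be a continuous real function on the distributions on $\mathcal S$. The following are equivalent.*

1. *The solver with score $\sigma$ satisfies $R\ge\beta$ for every underconfident ensemble and all $M$, $T$ and $\tau\in\mathbb R$.*
2. *The score $\sigma(p)$ is a nonincreasing function of $\max_sp_s$.*

*Moreover, as $|\mathcal S|$ grows, thresholding the entropy or the top-two margin can make $R/\beta$ arbitrarily small, even for calibrated ensembles.*

## 5. Discussions

Theorem 2 agrees with the experiments of Hoang et al. (2023, Table 3), where every LEnSolver is at least as successful as its single-model baseline. Their bound does not account for this pattern. For the 3E-Solver with $\alpha=1$, $M=10$ and $\tau=0.3$, it gives $0.414$, while the baseline is $0.734$ and the observed rate is $0.897$. We ran no new experiments and have not tested monotonicity on these models.

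Our results have several limitations. The base models must be identically distributed, whereas Hoang et al. allow different accuracies. Assumption (B2) is an idealization when one trained ensemble is reused across rounds, although our statements about $\lambda$ do not need it. Theorem 4 quantifies over all ensemble sizes and makes no uniqueness claim for one fixed $M$. Finally, Theorem 3 is informative for hard CAPTCHAs, and its extremal examples use large ensembles. At moderate accuracies, Theorem 2 gives the better calibrated bound $R\ge\beta\ge(\mathbb E\max_sp_s)^2\ge a^2$.

## 6. Conclusion

Skipping on disagreement can hurt a perfectly calibrated ensemble, but only within two sharp limits. The success rate never falls below that of one base model, and it never falls below a constant times the $6/5$ power of the no-skip accuracy. The first limit extends to underconfident ensembles, where it characterizes the uncertainty score used by EnSolver.

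## Appendix A. Proofs of Theoretical Results

**Additional notations.** Fix a vote distribution $p$, to which we may append zero coordinates freely. Reveal the $M$ votes in order. A string *wins the race* if it reaches $k$ votes and is the first to do so. A winner exists exactly on $\mathcal A$, and we then denote it by $W$.

Put $K=k-1$ and $e(z)=\sum_{j=0}^Kz^j/j!$. For a nonnegative vector $q$, let
$$Z_t(q)=t!\,[z^t]\prod_ie(q_iz).$$
This is the total weight of the sequences of length $t$ in which every string occurs fewer than $k$ times. Summing over the time at which the race ends gives $\Pr(\mathcal A,W=s\mid p)=p_sr_s$, where
$$r_s=p_s^{K}\sum_{t=0}^{M-k}\binom{t+K}{K}Z_t(p_{-s}) \tag{5}$$
and $p_{-s}$ omits coordinate $s$. We call $r_s$ the *yield* of $s$. The answer rate of $p$ is
$$w(p)=\sum_sp_sr_s=1-Z_M(p).$$
For a set $C$ with $p(C)>0$, let $\bar r(C)=\sum_{s\in C}p_sr_s/p(C)$ be its average yield. We write $\mathbb E[X;F]$ for $\mathbb E[X\mathbf 1_F]$.

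A *transfer* replaces two coordinates $u\ge v$ by $u-\varepsilon\ge v+\varepsilon$, with $\varepsilon\ge0$. The first coordinate is the *donor*. We use two composite operations.

- *Equalizing* a set of coordinates replaces them by their mean. This takes finitely many transfers, each from a coordinate above the mean to one below it, stopped when either reaches the mean.
- *Packing at level $\ell$* applies to a set of coordinates in $[0,\ell]$. While two of them lie in $(0,\ell)$, move mass from the smaller to the larger until one reaches $0$ or $\ell$. This takes finitely many reversed transfers and leaves at most one of them in $(0,\ell)$.

We first prove three lemmas.

**Lemma 2.**

*(a) If $p_s\ge p_{s'}$, then $r_s\ge r_{s'}$.*

*(b) A transfer does not increase $w(p)$.*

*(c) A transfer does not decrease the yield of any coordinate other than the donor.*

*Proof.* For $u\ge v$, the polynomial $Q(z)=u^Ke(vz)-v^Ke(uz)$ has nonnegative coefficients, since $u^Kv^j\ge v^Ku^j$ for $j\le K$. By (5), the difference between the yields of coordinates $u$ and $v$ is a nonnegative combination of these coefficients. This proves (a).

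From $e'(z)=e(z)-z^K/K!$, we obtain
$$(\partial_v-\partial_u)\,e(uz)e(vz)=\frac{z^{k}}{K!}\,Q(z).$$
Thus a transfer does not decrease $Z_t$ of any vector containing both coordinates. This proves (b), and it proves (c) for coordinates not involved in the transfer.

The yield of the recipient is a nonnegative combination of the terms $v^Ku^j=(uv)^jv^{K-j}$, for $j\le K$, with coefficients that do not depend on $u$ or $v$. A transfer decreases neither $uv$ nor $v$. ∎

**Lemma 3.** *Let $J$ be as in Theorem 1, let $H=\{s:p_s\in J\}$, and let $L$ be the complement of $H$. Then*
$$\sum_{s\in H}p_sr_s\ge\mu(\ell)\,p(H),\qquad \sum_{s\in L}p_sr_s\le\mu(\ell)\,p(L).$$

*Proof.* The case $\ell=0$ is trivial, as is either inequality when its set has zero mass. We exclude these cases.

*First inequality.* We apply three steps, none of which increases the average yield of the set being followed.

1. Pack $L$ at level $\ell$. By Lemma 2(c), no yield in $H$ increases.
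2. Enlarge $H$ to the set $H'$ of all coordinates that are now at least $\ell$. The added coordinates equal $\ell$, so $\bar r(H')\le\bar r(H)$ by Lemma 2(a).
3. Equalize $H'$. By Lemma 2(b) and (c), the total winning probability does not increase, and the winning probability outside $H'$ does not decrease. Hence $\bar r(H')$ does not increase.

The coordinates in $H'$ now have a common value $q\ge\ell$. At most one other coordinate is positive, and it is smaller than $\ell$. The resulting vector is therefore $c(q)$. So the original $\bar r(H)$ is at least $\varphi(q)\ge\mu(\ell)$.

*Second inequality.* Fix any $q\in[\ell,1]$, and let $L'=\{s:p_s\le q\}\supseteq L$. By Lemma 2(a), $\bar r(L)\le\bar r(L')$.

Pack $L'$ at level $q$. The total winning probability does not decrease, and the winning probability outside $L'$ does not increase. Hence $\bar r(L')$ does not decrease.

It remains to bound each yield in $L'$ for this packed vector. While some coordinate exceeds $q$, transfer mass from it to the coordinate lying in $(0,q)$, or to a zero coordinate if there is none. Stop each transfer when either coordinate reaches $q$. Each step creates a new coordinate equal to $q$, so the process terminates, and it terminates at $c(q)$.

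No coordinate of $L'$ is ever a donor, so their yields do not decrease during this process. At the end, every yield is at most $\varphi(q)$ by Lemma 2(a). Thus the original $\bar r(L)$ is at most $\varphi(q)$. Taking the infimum over $q$ completes the proof. ∎

**Lemma 4.** *For every nondecreasing function $f$,*
$$\mathbb E[f(V);\mathcal A\mid p]\ge\sum_sp_sr_sf(p_s).$$

*Proof.* Let $\pi_{st}=\Pr(\mathcal A,\hat s=s,W=t\mid p)$, and suppose $p_s>p_t>0$. Exchanging the names $s$ and $t$ is a bijection from the vote sequences contributing to $\pi_{st}$ to those contributing to $\pi_{ts}$. It preserves the tie-breaking probability. It multiplies the probability of a sequence by $(p_t/p_s)^{n_s-n_t}\le1$. Therefore $\pi_{st}\ge\pi_{ts}$, and
$$\mathbb E[f(V)-f(p_W);\mathcal A\mid p]=\sum_{p_s>p_t}\bigl(f(p_s)-f(p_t)\bigr)(\pi_{st}-\pi_{ts})\ge0.\qquad∎$$

### A.1 Proof of Lemma 1

We have $\mu(\ell)\le\varphi(1)=1$. A winner receives at least $k$ votes, so a union bound gives $\mu(\ell)\le\varphi(\ell)\le\binom Mk\ell^{k-1}$.

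By symmetry, $\varphi(1/n)=B(n)$. If $q\ge1/n$, then $c(q)$ has at most $n$ positive coordinates and can be equalized to the uniform distribution on $n$ strings. Lemma 2(a) and (b) then give $\varphi(q)\ge w(c(q))\ge B(n)$. ∎

### A.2 Proof of Theorem 1

Apply Lemma 4 with $f=\mathbf 1_J$, and then subtract both sides from $w(p)$. This gives
$$\Pr(\mathcal A,V\in J\mid p)\ge\sum_{s\in H}p_sr_s,\qquad \Pr(\mathcal A,V\notin J\mid p)\le\sum_{s\in L}p_sr_s.$$
Lemma 3 now yields (2).

Let $b=\Pr(U\in J)$. Since $\mu(\ell)$ does not depend on $p$, we can average (2) over the input to obtain
$$(1-b)\Pr(\mathcal A,V\in J)\ge\mu(\ell)\,b(1-b)\ge b\,\Pr(\mathcal A,V\notin J).$$
This rearranges to (3). ∎

### A.3 Proofs of Theorem 2 and Corollary 1

Fix $J$ as in Theorem 1, and write $\mu=\mu(\ell)$. For each $p$, with $H$ as in Lemma 3, define
$$A=\sum_{s\in H}p_sr_s,\qquad \omega=\sum_{s\in H}p_sh_p(p_s),\qquad G=\sum_{s\in H}p_sr_sh_p(p_s).$$
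We claim that
$$G-\mu\omega\ \ge\ A-\mu\,p(H)\ \ge\ \max\{0,\ w(p)-\mu\}. \tag{6}$$

The second inequality restates the two parts of Lemma 3. The first is trivial if $p(H)=0$. Otherwise, note that $r_s$, $h_p(p_s)$ and $\mathbf 1_H(s)$ are all nondecreasing in $p_s$. Chebyshev's sum inequality gives $G\ge\omega A/p(H)$ and $\omega\ge p(H)$. Thus
$$G-\mu\omega\ge\frac{\omega}{p(H)}\bigl(A-\mu\,p(H)\bigr)\ge A-\mu\,p(H),$$
which proves (6).

Let $b=\mathbb E\,\omega\in[0,1]$. By (6), $G-\mu\omega\ge b\,(w(p)-\mu)$ for every $p$. On taking expectations, the terms containing $\mu$ cancel, leaving
$$\mathbb E\,G\ge w\,\mathbb E\,\omega. \tag{7}$$

Now write $\kappa(u)=\int_0^1\mathbf 1\{\kappa(u)>y\}\,dy$. Each set $\{\kappa>y\}$ is an interval of the form $J$. Applying Lemma 4 to the nondecreasing function $\kappa h_p$ and integrating (7) over $y$, we get
$$w\lambda\ \ge\ \mathbb E\sum_sp_sr_s\,\kappa(p_s)h_p(p_s)\ \ge\ w\,\mathbb E\sum_sp_s\,\kappa(p_s)h_p(p_s)=w\beta.$$
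Hence $\lambda\ge\beta$. The case $k=1$ gives $a\ge\beta$, and (1) then gives $R\ge\beta$. This proves Theorem 2.

For Corollary 1, Theorem 1 and Lemma 1 show that an out-of-distribution input is answered with probability at most $B(n)$. So an input is both in-distribution and answered with probability at least $w-(1-\alpha)B(n)$. Applying Theorem 2 to the in-distribution inputs gives
$$w\lambda\ge\beta_{\rm in}\bigl(w-(1-\alpha)B(n)\bigr),\qquad a\ge\alpha\beta_{\rm in}.$$
Substituting these into (1) completes the proof. ∎

### A.4 Proof of Theorem 3

**Part (a).** By calibration and (4), $a=\mathbb EV$ and $\lambda=\mathbb E[V\mid\mathcal A]>0$. Put
$$\gamma=\frac1{\rho_k}=1-\frac{k-2}{k(k-1)},\qquad t=7\lambda^\gamma\ge7\lambda.$$
Since $R\ge\min\{\lambda,a\}$ by (1), it suffices to show that $a\le26\lambda^\gamma$. This is clear if $t\ge1$, so assume $t<1$.

If all votes are distinct, then $\hat s$ is a uniformly chosen vote. By exchangeability of the votes and Theorem 2, this event contributes at most $\mathbb EU=\beta\le\lambda$ to $\mathbb EV$. Hence
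$$a\le t+\lambda+\mathbb E[V;\,V>t,\ n_{\hat s}\ge2]. \tag{8}$$

We compare the last term with the same expectation on $\mathcal A$. Let $f_j(u)=\Pr(\mathrm{Bin}(M,u)\ge j)$, and fix $p$ and a string $s$ with $p_s>t$. The probability $\Pr(\hat s=s\mid p,\,n_s=j)$ is nondecreasing in $j$. Indeed, increasing $j$ by one can be coupled with replacing one of the other votes by $s$. Therefore
$$\Pr(\hat s=s,\,n_s\ge2\mid p)\le\frac{f_2(p_s)}{f_k(p_s)}\,\Pr(\hat s=s,\,n_s\ge k\mid p).$$
The ratio $f_2/f_k$ is nonincreasing, because with $z=u/(1-u)$,
$$\frac{f_2(u)}{f_k(u)}=1+\frac{\sum_{2\le j<k}\binom Mjz^{j-k}}{\sum_{j\ge k}\binom Mjz^{j-k}}.$$
Multiplying by $p_s$, summing over $s$ and averaging over $p$ gives
$$\mathbb E[V;\,V>t,\ n_{\hat s}\ge2]\le\frac{f_2(t)}{f_k(t)}\,\mathbb E[V;\,V>t,\ \mathcal A]. \tag{9}$$

Next, $V>t\ge7\lambda$ implies $V\le\frac76(V-\lambda)$. Also, $\mathbb E[V-\lambda;\mathcal A]=0$. Using the second inequality in (2) with $J=(\lambda,1]$, we have
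$$\mathbb E[V;\,V>t,\ \mathcal A]\le\tfrac76\,\mathbb E[(V-\lambda)_+;\mathcal A]=\tfrac76\,\mathbb E[(\lambda-V)_+;\mathcal A]\le\tfrac76\,\lambda\,\mu(\lambda). \tag{10}$$

We now claim that
$$\lambda\,\mu(\lambda)\,\frac{f_2(t)}{f_k(t)}\le2\mathrm e^2\lambda^\gamma. \tag{11}$$

Suppose first that $Mt\ge k$. An integer mean of a binomial variable is also its median (Kaas and Buhrman, 1980), so $f_k(t)\ge f_k(k/M)\ge1/2$. The left side of (11) is then at most $2\lambda$.

Suppose instead that $Mt<k$, and let $D=\binom Mk\ge(M/k)^k$. Then
$$f_k(t)\ge Dt^k(1-k/M)^{M-k}\ge Dt^k\mathrm e^{-k},\qquad f_2(t)\le\frac{(Mt)^2}2\le\frac{k^2D^{2/k}t^2}2,$$
where $0^0=1$. By Lemma 1,
$$\mu(\lambda)\le\min\{1,D\lambda^{k-1}\}\le(D\lambda^{k-1})^{(k-2)/k}.$$
When these three bounds are combined, the powers of $D$ cancel:
$$\lambda\,\mu(\lambda)\,\frac{f_2(t)}{f_k(t)}\le\frac{k^2\mathrm e^k}{2}\,\lambda\left(\frac{\lambda^{(k-1)/k}}{t}\right)^{k-2}=\frac{k^2\mathrm e^k}{2\cdot7^{k-2}}\,\lambda^\gamma.$$
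The last step uses $\frac{k-1}k-\gamma=-\frac1{k(k-1)}$. The coefficient equals $2\mathrm e^2$ at $k=2$. It decreases in $k$, since the ratio of consecutive values is at most $9\mathrm e/28<1$. This proves (11).

From (8)–(11), we conclude that $a\le(7+1+\tfrac73\mathrm e^2)\lambda^\gamma\le26\lambda^\gamma$.

**Part (b).** Fix $k\ge3$, let the integer $n$ tend to infinity, and put
$$M=n^{(k-1)^2},\qquad N=n^{k(k-1)},\qquad u=\frac1{nM}.$$
These choices satisfy $u^{\rho_k}=u\,n^{2-k}=1/N$. Take two equally likely types of input.

- Type I has votes uniform on $N$ strings.
- Type II has $n^2$ *heavy* strings of share $u$. Its remaining mass is spread equally over $M^2N$ *light* strings.

For each type, the correct string is distributed according to the vote distribution, so the ensemble is calibrated. Formally, an input is a pair consisting of a type and a correct string. Every share is at most $u$, so $a\le u\to0$. Also, $\beta\ge1/(2N)$.

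Consider $d$ strings of share $v$, and let $y=d\binom Mjv^j$. By Bonferroni's inequality, the probability that one of them receives exactly $j$ votes is at least
$$y(1-v)^M-y^2/2. \tag{12}$$

For Type I, take $(d,v,j)=(N,1/N,k)$. Then $Mv\to0$ and $y\to1/k!$. By (12), $w\ge c_k$ for some constant $c_k>0$ and all large $n$.

For Type II, take $(d,v,j)=(n^2,u,2)$. Then $Mv\to0$ and $y\to1/2$, so some heavy string receives two votes with probability at least $3/8-o(1)$. Some light string is repeated with probability at most $\binom M2/(M^2N)\le1/N$. Hence $\hat s$ is heavy with probability at least $3/8-o(1)$ on this type, and $a\ge u/6$ for large $n$.

By a union bound, a Type II input is answered with probability at most
$$n^2(Mu)^k+1/N=n^{2-k}+1/N.$$
Therefore
$$w\lambda=\mathbb E[V;\mathcal A]\le\frac1{2N}+\frac u2\Bigl(n^{2-k}+\frac1N\Bigr)\le\frac2N.$$
Choose $T=\lceil c_k^{-1}\ln N\rceil$, so that $(1-w)^T\le1/N$. Then (1) gives $R\le(2/c_k+1)/N$. Both claims follow, because $1/N=u^{\rho_k}\le(6a)^{\rho_k}$ and $1/N\le2\beta$. ∎

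### A.5 Proof of Theorem 4

Suppose statement 2 holds. Then the event $\{\sigma(\hat p)<\tau\}$ is either empty or equal to $\mathcal A$ for some $k$. In the first case $R=a$. In both cases, Theorem 2 gives $R\ge\beta$.

Suppose statement 2 fails. Then there are distributions $p,q$ with $\max p\ge\max q$ and $\sigma(p)>\sigma(q)$. By continuity, we may assume $\max p>\max q$. Indeed, if the maxima are equal and below $1$, move $p$ slightly toward the point mass at one of its modes. If both equal $1$, move $q$ slightly toward the uniform distribution.

Choose $\tau\in(\sigma(q),\sigma(p))$ and $\varepsilon>0$ with $(1-\varepsilon)\max p>\max q$. With probability $\varepsilon$, let the input have vote distribution $q$ and a correct string drawn from $q$. Otherwise, let it have vote distribution $p$ and a correct string that is a mode of $p$. This ensemble is underconfident, and
$$\beta\ge(1-\varepsilon)\max p>\max q.$$

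By the law of large numbers, as $M\to\infty$ the answer rate tends to $1$ on type $q$ and to $0$ on type $p$. On type $q$, the votes are independent of the correct string, so an accepted answer is correct with probability at most $\max q$. Thus $\limsup_{M\to\infty}\lambda\le\max q<\beta$. Taking first $M$ and then $T$ large in (1) gives $R<\beta$, so statement 1 fails.

For the last assertion, use the same limiting argument with two equally likely calibrated types.

*Entropy.* Let $q$ be uniform on $n$ strings. Let $p$ have one share $1/2$ and $n^2$ shares $1/(2n^2)$. Their entropies are $\ln n$ and $\ln(2n)$. A threshold between these values gives $\limsup_M\lambda\le1/n$, while $\beta\ge1/8$.

*Margin.* Let $p=(1/2,1/2)$. Let $q$ have one share $2/n$ and $n-2$ shares $1/n$, where $n\ge3$. Their top-two margins are $0$ and $1/n$. Answering when the empirical margin exceeds $1/(2n)$ gives $\limsup_M\lambda\le2/n$, while $\beta\ge1/4$. ∎

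## References

B. Alon, D. Alon, and L. Wolf. First-to-repeat sampling (F2R): Adaptive majority voting at a fraction of the cost. arXiv:2612.08857, 2026.

E. Black, K. Leino, and M. Fredrikson. Selective ensembles for consistent predictions. In *ICLR*, 2022.

T. Cacoullos and M. Sobel. An inverse-sampling procedure for selecting the most probable event in a multinomial distribution. In *Multivariate Analysis*, pages 423–455. Academic Press, 1966.

C. K. Chow. On optimum recognition error and reject tradeoff. *IEEE Transactions on Information Theory*, 16:41–46, 1970.

N. D'Archivio, G. Giakkoupis, F. Giroire, and E. Natale. Plurality consensus for $h$-Majority via first-repetition rules. arXiv:2611.16037, 2026.

L. J. Gunn et al. Too good to be true: When overwhelming evidence fails to convince. *Proceedings of the Royal Society A*, 472, 2016.

Y. Han et al. When can repeated queries dominate a single query? arXiv:2612.29194, 2026.

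D. C. Hoang, B. Ousat, A. Kharraz, and C. V. Nguyen. EnSolver: Uncertainty-aware ensemble CAPTCHA solvers with theoretical guarantees. arXiv:2307.15180, 2023.

Y. Jiang, V. Nagarajan, C. Baek, and J. Z. Kolter. Assessing generalization of SGD via disagreement. In *ICLR*, 2022.

R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 34:13–18, 1980.

C. List and R. E. Goodin. Epistemic democracy: Generalizing the Condorcet jury theorem. *Journal of Political Philosophy*, 9:277–306, 2001.

Y. Rinott. Multivariate majorization and rearrangement inequalities with some applications to probability and statistics. *Israel Journal of Mathematics*, 15:60–77, 1973.

R. Theisen, H. Kim, Y. Yang, L. Hodgkinson, and M. W. Mahoney. When are ensembles really effective? In *NeurIPS*, 2023.

X. Wang, T. Wang, and C. C. Yang. Unanimously wrong: Certified abstention from how medical LLM consensus forms. arXiv:2610.07570, 2026.
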